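# Approximation Thresholds for Evaluating the Robustness of Influence Maximization Against Missing Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Seeds for Influence Maximization (IM) are chosen on a modeled network, and some of its edges may not exist. The discrete robustness evaluation problem asks for the $l$ edges whose absence costs a given seed set the most influence. We determine how well this problem can be approximated on directed networks under three diffusion models, assuming P ≠ NP. Under the independent cascade model, no polynomial-time algorithm has ratio $2^{-N^{1-\varepsilon}}$ on instances of size $N$, for any fixed $\varepsilon>0$, while ratio $4^{-N}$ is attainable. The previous bound was inverse polynomial and needed a stronger assumption. Under the deterministic linear threshold model, no positive ratio is attainable. Under the linear threshold model, the greedy ratio $1-1/e$ cannot be raised by any constant, even with one seed and inverse in-degree weights. Unless NP has quasi-polynomial-time algorithms, it cannot even be raised by $(\log n)^{-c}$ on $n$ nodes, for an absolute constant $c>0$.

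## 1. Introduction

Kempe et al. (2003) formulated IM under the Independent Cascade (IC) and Linear Threshold (LT) models. Their guarantees refer to the network given to the algorithm. A recorded link may carry no influence in reality, so it is natural to ask how much the chosen seeds can lose when a few links are missing.

Yan (n.d.) calls this question discrete robustness evaluation (DER) and proves three theorems about it. Under the Deterministic Linear Threshold (DLT) model, DER is NP-hard. Under IC, a slightly shifted objective cannot be approximated within some small power of the instance size, unless SAT has randomized subexponential algorithms; the proof builds on Xavier (2012). Under LT, the objective is submodular, so the greedy algorithm has ratio $1-1/e$. This submodularity had also been proved by Khalil et al. (2014). Yan leaves the hardness of the LT case open.

The same problem is studied under the name influence minimization. For IC, Xie et al. (2023) and Zehmakan & Maurya (2023) give reductions from densest subgraph, and recent work on node blocking still quotes APX-hardness as the known barrier (Chen, 2026). Castiglioni et al. (2019) study the hardness of edge removal in elections. For deterministic thresholds, Kuhlman et al. (2013) prove inapproximability for a minimization version. Medya et al. (2019) state a $1-1/e$ barrier for edge removal in the credit distribution model, where the input contains a separate propagation graph for each recorded action. For LT seed selection, APX-hardness is known even on acyclic graphs (Liu & Tao, 2026). We know of no published result matching the greedy ratio for LT edge removal.

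The obstacle in the LT case is that a node traces its activation backwards along a random walk. When two walks share an edge, they forget where they came from, so a coverage instance cannot simply be drawn as a family of paths. We recover the lost information from the fact that only simple paths carry influence.

Table 1 compares the results. Our contributions are the following.

- For DER-IC, we raise the inapproximability factor from a small polynomial to $2^{N^{1-\varepsilon}}$ and weaken the assumption to P ≠ NP. The exponent $1$ is optimal. Under the same assumption, one cannot find a loss above $2^{-n^{1/5}}$ even when a loss of $n-n^{4/5}$ is available.
- For DER-LT, we prove that the constant $1-1/e$ is optimal unless P = NP. The bound extends to algorithms with a larger budget. If NP has no quasi-polynomial-time algorithms, it also excludes an improvement of $(\log n)^{-c}$. The hard networks contain directed cycles.
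- For DER-DLT, we prove that deciding whether any loss is possible is NP-hard.

*Table 1. Polynomial-time approximation of DER. The negative results in the last column assume P ≠ NP and hold for every fixed $\varepsilon>0$.*

| Diffusion Model | Yan (n.d.) | This work |
|---|---|---|
| Deterministic Linear Threshold | NP-hard | No positive ratio |
| Independent Cascade | No ratio about $N^{-\varepsilon'}$, under a subexponential assumption | No ratio $2^{-N^{1-\varepsilon}}$; ratio $4^{-N}$ attainable |
| Linear Threshold | Ratio $1-1/e$; hardness open | No ratio $1-1/e+\varepsilon$ |

## 2. Problem Formulation

An instance consists of a directed graph $G=(V,E)$ with rational edge values $w_e\in[0,1]$, a seed set $\hat V$, and a budget $l\ge1$. We write $n=|V|$, and $N$ for the bit length of the instance given as an edge list.

In IC, each edge is live independently with probability $w_e$, and the active nodes are those reachable from the seeds along live edges. In LT and DLT, the weights entering a node sum to at most 1. A node becomes active once the weight from its active in-neighbors reaches its threshold. The thresholds are independent and uniform on $[0,1]$ in LT, and are part of the input in DLT.

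Let $\sigma(G)$ be the expected number of active nodes. Removing edges leaves all other edge values unchanged. The *loss* of $D\subseteq E$ and the optimum are

$$f(D)=\sigma(G)-\sigma(G-D),\qquad \mathrm{OPT}_l=\max_{|D|\le l}f(D). \tag{1}$$

An algorithm has ratio $\alpha$ if it returns at most $l$ edges with $f(D)\ge\alpha\,\mathrm{OPT}_l$. Our lower bounds hold even if the guarantee is required only on sufficiently large instances. We state them for deterministic algorithms. The reductions never accept a no-instance, so a randomized algorithm succeeding with probability $1/2$ would give the corresponding conclusion with one-sided error, such as NP = RP.

For LT we use the live-edge description of Kempe et al. (2003). Each node independently keeps at most one incoming edge, keeping $e$ with probability $w_e$, and the nodes reachable from the seeds are active. Suppose there is one seed $s$. Distinct simple paths from $s$ to $v$ are never live together, so

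$$\Pr[v\text{ is active}]=\sum_{P\text{ simple, from }s\text{ to }v}\ \prod_{e\in P}w_e \tag{2}$$

(see also Chen et al., 2010). We call the product the weight of $P$. Removing $D$ subtracts exactly the weights of the paths that meet $D$.

## 3. Complexity Analysis

This section treats DER-DLT and DER-IC. We reduce from Clique and Vertex Cover, which are NP-hard (Karp, 1972).

In the usual reductions, any solution gains something by isolating a few nodes, and this limits the gap. We remove these gains by feeding one target node back into the whole network.

Let a *base network* have a single seed $s$ and a target $t$. Its *closure* adds relay nodes $y_0,\dots,y_l$, an edge from $t$ to each relay, and an edge from each relay to every other node except $s$ and $t$. Under IC, the added edges have probability 1.

**Lemma 1.** *Remove a set $D$ of at most $l$ edges from the closure. Every node other than $s$ is still reachable from $t$ along added edges, and every path from $s$ to a relay passes through $t$. Under IC, let $\psi(D)$ be the probability that $t$ is inactive in the base network minus $D$. Then the loss in the closure satisfies*

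$$\psi(D)-\psi(\emptyset)\le f(D)\le n\,\psi(D). \tag{3}$$

*Proof of Lemma 1.* For $v\notin\{s,t\}$, consider the $l+1$ paths $t\to y_i\to v$, read as $t\to v$ when $y_i=v$. They are edge-disjoint, so one survives. The only edges entering the set of relays come from $t$. Hence the added edges do not affect whether $t$ is activated, and all nodes are active whenever $t$ is. This gives $\sigma(G-D)\ge n(1-\psi(D))$ and the upper bound. The lower bound counts the loss at $t$ alone. □

Our first base network extends the vertex–edge incidence construction used in the densest subgraph reductions cited above. Let $(\Gamma,k)$ be a Clique instance with $h$ vertices and $m_0\ge\binom k2$ edges, where $2\le k\le h$. For an integer $M\ge1$, take the edges

$$s\to a_v,\qquad a_v\to b_e\ \ (v\in e),\qquad b_e\to c_{e,i}\to t\ \ (i\in[M]),$$

where $v$ and $e$ range over the vertices and edges of $\Gamma$. Put $l=k$ and $\tau=M\big(m_0-\binom k2\big)$. Call $(e,i)$ *open* if the base network minus $D$ has a path from $s$ to $t$ through $c_{e,i}$.

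**Lemma 2.** *If $\Gamma$ has a $k$-clique, removing some $k$ edges out of $s$ leaves exactly $\tau$ open pairs. Conversely, if $|D|\le k$ and fewer than $\tau+M-k$ pairs are open, a $k$-clique can be read off from $D$.*

*Proof of Lemma 2.* For the first claim, remove $s\to a_v$ for every $v$ in the clique. For the second, let $X$ be the set of vertices $v$ such that $D$ contains a base edge incident to $a_v$. Then $|X|\le k$. If $X$ is not a $k$-clique, at least $m_0-\binom k2+1$ edges $e$ have an endpoint outside $X$, and their nodes $b_e$ remain reachable. At most $k$ of the corresponding pairs $(e,i)$ lose an edge at $c_{e,i}$. So at least $\tau+M-k$ pairs are open. □

**Theorem 1.** *For DER-DLT, it is NP-hard to decide whether $\mathrm{OPT}_l>0$. Unless P = NP, no polynomial-time algorithm has a positive ratio, even one that depends on the instance.*

*Proof of Theorem 1.* Take the closure of the network above with $M=k+1$. Give each edge entering $v$ the weight $1/d_{in}(v)$. Give $t$ the threshold $(\tau+1)/d_{in}(t)$, and every other non-seed node $v$ the threshold $1/d_{in}(v)$.

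If at least $\tau+1$ pairs are open, then $t$ becomes active, and by Lemma 1 so does every node. This holds in particular for $D=\emptyset$. Hence any feasible $D$ with $f(D)>0$ leaves fewer than $\tau+1=\tau+M-k$ open pairs and reveals a clique. Conversely, the removal given by a clique leaves only $\tau$ in-neighbors of $t$ that can become active before $t$. Then $t$ stays inactive and the loss is positive. □

**Theorem 2.** *The following hold for DER-IC.*

1. *Fix $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm has ratio $2^{-N^{1-\varepsilon}}$, even with one seed and all probabilities in $\{1/2,1\}$.*
2. *It is NP-hard to distinguish $\mathrm{OPT}_l\ge n-n^{4/5}$ from $\mathrm{OPT}_l\le2^{-n^{1/5}}$. Unless P = NP, no polynomial-time algorithm finds a feasible $D$ with $f(D)>2^{-n^{1/5}}$ on all instances of the first kind.*
3. *Ratio $4^{-N}$ is attainable in polynomial time.*

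*Proof of Theorem 2.* **Part 1.** Use the closure of the same base network with $M=h^{\lceil4/\varepsilon\rceil}$. The edges $b_e\to c_{e,i}$ have probability $1/2$, and all others have probability 1. Adding isolated vertices to $\Gamma$, we may assume that $h$ is large. There are $O(Mh^2)$ nodes and $O(Mh^3)$ edges, so $N\le M^{1+\varepsilon}$.

If $D$ leaves $o$ open pairs, then $\psi(D)=2^{-o}$. In particular, $\psi(\emptyset)\le2^{-\tau-1}$. Suppose that $\Gamma$ has a $k$-clique. By (3) and Lemma 2, $\mathrm{OPT}_l\ge2^{-\tau-1}$. A feasible $D$ that reveals no clique has $f(D)\le n2^{-\tau-M+k}$. For large $h$, its ratio is at most

$$n2^{k+1-M}<2^{-M^{1-\varepsilon^2}}\le2^{-N^{1-\varepsilon}}.$$

An algorithm with the stated ratio therefore finds a clique whenever one exists.

**Part 2.** Let $(\Gamma,k)$ be a Vertex Cover instance with $h$ vertices and at least one edge, where $1\le k<h$ and $h$ is large. Orient the edges of $\Gamma$ arbitrarily, and put

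$$K=h^{18},\qquad p=h^{-12},\qquad l=kK.$$

For each vertex $v$, create $K$ *copies*. Copy $(v,i)$ is a path $s\to a_{v,i}\to b_{v,i}\to t$ with probabilities $p,1,p$. For each oriented edge $uv$ and all $i,j\in[K]$, add $b_{u,i}\to a_{v,j}$ with probability 1, and regard this edge as belonging to copy $(u,i)$. Add isolated nodes to the base network so that its closure has $n=h^{24}$ nodes.

Take any $D$ with $|D|\le l$. Call a copy *damaged* if $D$ contains one of its edges. Let $X$ be the set of vertices with more than $Kk/(k+1)$ damaged copies. Then $|X|\le k$.

Suppose that $X$ misses an oriented edge $uv$. Both $u$ and $v$ have at least $K/(k+1)\ge K/h$ undamaged copies. The target is activated if some undamaged copy of $u$ has a live first edge and some undamaged copy of $v$ has a live last edge. Therefore

$$\psi(D)\le2(1-p)^{K/h}\le2e^{-h^5},\qquad f(D)\le2ne^{-h^5}\le2^{-n^{1/5}}. \tag{4}$$

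Thus any feasible $D$ with a larger loss reveals a vertex cover of size at most $k$. Applying the bound on $\psi$ to $D=\emptyset$ also gives $\sigma(G)\ge n-1$.

Now suppose that such a cover exists, and remove the middle edge of every copy of every vertex in it. A path from $s$ can no longer traverse two middle edges in the base network, since consecutive ones would belong to adjacent vertices outside the cover. So $t$ is activated only if both random edges of a single copy are live. This has probability at most $hKp^2=h^{-5}$. When $t$ is inactive, at most $2hK+1$ nodes are active. The remaining influence is at most $2h^{19}+1+nh^{-5}\le4h^{19}$, so the loss is at least $n-5h^{19}\ge n-n^{4/5}$.

**Part 3.** Every live-edge outcome of positive probability has probability at least $2^{-N}$. Hence $f(D)>0$ implies $f(D)\ge2^{-N}\ge4^{-N}\mathrm{OPT}_l$. It suffices to find a positive loss whenever there is one.

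Discard edges of probability 0, and let $Y$ be the set of nodes reachable from the seeds along edges of probability 1. If some edge leaves $Y$, remove it. Its head is lost in the outcome where it is the only live edge of probability below 1.

Otherwise the active set is always $Y$. In this case $f(D)>0$ exactly when $D$ separates some node of $Y$ from the seeds in the graph of probability-1 edges. One minimum cut computation per node finds such a $D$ of size at most $l$, if it exists. □

## 4. Discrete Formulation: Optimality of the Greedy Algorithm

We turn to DER-LT. Since $f$ is monotone and submodular, $\beta l$ greedy steps with exact values give a loss of at least $(1-e^{-\beta})\mathrm{OPT}_l$ whenever $\beta l$ is an integer (Nemhauser et al., 1978). For weights $1/d_{in}$, the optimum is zero or at least $1/n$, so polynomially many simulations preserve this ratio up to any inverse polynomial error. We prove a matching bound.

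**Theorem 3.** *Consider DER-LT on directed networks with one seed, in which every edge entering a node $v$ has weight $1/d_{in}(v)$. Call an algorithm $(\beta,\varepsilon)$-good if it runs in polynomial time and returns at most $\beta l$ edges with*

$$f(D)\ge(1-e^{-\beta}+\varepsilon)\,\mathrm{OPT}_l.$$

1. *For any constants $\beta,\varepsilon>0$, a $(\beta,\varepsilon)$-good algorithm implies P = NP.*
2. *There is an absolute constant $c>0$ with the following property. For any $0<\beta(n)\le c\ln\log n$, a $(\beta,(\log n)^{-c})$-good algorithm implies that NP has quasi-polynomial-time algorithms.*

*In particular, taking $\beta=1$, ratio $1-1/e+\varepsilon$ is unattainable for constant $\varepsilon>0$ unless P = NP.*

*Proof of Theorem 3.* We first obtain a hard coverage instance. We then represent its elements by routes that are determined by their endpoints, build a tree that checks those endpoints, and turn the result into an LT network. Fix an integer accuracy parameter $a\ge2$.

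**The coverage instance.** We use Label Cover in the following form (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). For $0<\eta\le1/2$, a 3SAT formula of size $\nu$ can be transformed in time $\nu^{O(\log(1/\eta))}$ into a biregular bipartite graph on $(U_1,U_2)$, label sets $\Sigma_1,\Sigma_2$, and a map $\pi_{uw}:\Sigma_1\to\Sigma_2$ for each edge $uw$. The degrees and label sets have size $\eta^{-O(1)}$. A labeling satisfies $uw$ if $\pi_{uw}$ maps the label of $u$ to that of $w$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than an $\eta$ fraction.

The next lemma is a version of Feige's (1998) reduction. We include the proof because we need its parameters.

**Lemma 3.** *In time $\nu^{a^{O(1)}}$, we can either recognize the formula as unsatisfiable or construct an indexed family of sets on $m$ elements and an integer $k$ with $a\le k\le m$, such that:*

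1. *Every element lies in exactly $r$ sets, where $2\le r\le a^{O(1)}$.*
2. *If the formula is satisfiable, at most $k$ sets cover all elements.*
3. *Otherwise, for every $k'\le ak$, any family of at most $k'$ sets covers at most a fraction $1-e^{-k'/k}+3/a$.*

*Proof of Lemma 3.* Take $\eta=a^{-9}$ and $k=|U_1|$. By taking disjoint copies, assume $k\ge a$. An element is a tuple $(w;u_1,\dots,u_a;x)$, where $w\in U_2$, the $u_i$ are neighbors of $w$ with repetition allowed, and $x:\Sigma_2\to[a]$. Thus $m\ge k$. For $u\in U_1$ and $\lambda\in\Sigma_1$, the set $(u,\lambda)$ contains this element if $u_i=u$ and $x(\pi_{uw}(\lambda))=i$ for some $i$.

A perfect labeling selects $k$ sets that cover everything: take $i$ to be the value of $x$ at the label of $w$.

Suppose that the formula is unsatisfiable, and select at most $k'$ sets. Let $\Lambda_u$ be the list of labels selected at $u$, and put $\kappa=k'/k\le a$. In a uniform element, each $u_i$ is uniform on $U_1$, so $\mathbb E|\Lambda_{u_i}|\le\kappa$. The probability that some $|\Lambda_{u_i}|$ exceeds $a^3$ is at most $a\kappa/a^3\le1/a$.

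For fixed $i\ne i'$, let $\rho$ be the probability that both lists have size at most $a^3$ and that their projections to $w$ intersect. Label each $u$ by a random member of its list. Independently, label each $w$ by projecting a random member of the list of a random neighbor. Use arbitrary labels when a list is empty. The expected satisfied fraction is at least $\rho/a^6$, so $\rho\le a^{-3}$.

Hence the $a$ projected lists are pairwise disjoint except with probability $2/a$. When they are disjoint, a random $x$ leaves the element uncovered with probability at least $(1-1/a)^{\sum_i|\Lambda_{u_i}|}$. By Jensen's inequality, the uncovered fraction is at least

$$(1-1/a)^{a\kappa}-\frac2a\ \ge\ e^{-\kappa}\Big(1-\frac{\kappa}{a-1}\Big)-\frac2a\ \ge\ e^{-\kappa}-\frac3a .$$

Every element lies in at most $r=a|\Sigma_1|$ sets. If some element lies in none, the formula is unsatisfiable. Otherwise, add copies of singleton sets until every element lies in exactly $r$ sets, and discard empty sets. Each singleton is contained in an original set, so the bound is unaffected. □

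For $j\in[m]$, let $S_{j,1},\dots,S_{j,r}$ be the distinct members of the indexed family that contain $j$.

**Gates and routes.** Put $b=8ar^2$, choose a prime $q\in[mrb,2mrb]$, and let $Q=q^{2r}$. Choose pairwise disjoint sets $T_{j,i}\subseteq\mathbb F_q$ of size $b$, for $j\in[m]$ and $i\in[r-1]$. Define

$$\gamma(t)=(1,t,\dots,t^{2r-1}),\qquad \Delta_{j,i}=\{\alpha\gamma(t):\alpha\in\mathbb F_q\setminus\{0\},\ t\in T_{j,i}\}.$$

The sets $\Delta_{j,i}$ are pairwise disjoint and have size $(q-1)b$. Such vectors underlie the graphs of Wenger (1991) and the small-bias spaces of Alon et al. (1992).

A *gate* of a set $S$ is a pair $(S,g)$ with $g\in\mathbb F_q^{2r}$. A *link* leads from $(S_{j,i},g)$ to $(S_{j,i+1},g')$ whenever the increment $g'-g$ lies in $\Delta_{j,i}$. A *route* of element $j$ is a sequence

$$(S_{j,1},g_1),\dots,(S_{j,r},g_r)\qquad\text{with } g_{i+1}-g_i\in\Delta_{j,i}\text{ for all } i.$$

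All elements have the same number of routes. Let $C=mQ((q-1)b)^{r-1}$ be the total.

**Lemma 4.**

1. *A walk along at most $r-1$ links that has the same first and last gates as a route is that route.*
2. *Let $X$ be a set of gates that contains a fraction $y_S$ of the gates of each set $S$. The fraction $\phi(X)$ of routes that meet $X$ satisfies*

$$\phi(X)\le F(y)+\frac1{4a},\qquad\text{where } F(y)=\frac1m\sum_{j=1}^m\Big(1-\prod_{i=1}^r(1-y_{S_{j,i}})\Big). \tag{5}$$

*Proof of Lemma 4.* The walk and the route have the same total increment. Together they involve at most $2r-2$ values of $t$, and the corresponding vectors $\gamma(t)$ are linearly independent by the Vandermonde determinant. The route uses $r-1$ distinct values with nonzero coefficients. The walk must use all of them, so it uses each exactly once and with the same coefficient. An increment in $\Delta_{j,i}$ leads only from a gate of $S_{j,i}$ to a gate of $S_{j,i+1}$. This forces the order and proves the first claim.

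For the second claim, fix $j$ and consider functions on $\mathbb F_q^{2r}$ with the uniform probability measure. Let $A_i$ average a function over translations by $\Delta_{j,i}$, and let $J$ replace a function by its mean. The characters form an orthonormal eigenbasis of $A_i$. The character indexed by $\xi\ne0$ has eigenvalue

$$\mathbb E_{t\in T_{j,i}}\ \mathbb E_{\alpha\ne0}\ \exp\big(2\pi\sqrt{-1}\,\alpha\langle\xi,\gamma(t)\rangle/q\big).$$

The inner mean is 1 at the at most $2r-1$ roots of the nonzero polynomial $\langle\xi,\gamma(t)\rangle$, and is $-1/(q-1)$ elsewhere. Hence $\|A_i-J\|\le2r/b$.

Let $\Pi_i$ be multiplication by the indicator of $\{g:(S_{j,i},g)\notin X\}$. The fraction of routes of $j$ that avoid $X$ is

$$\langle\mathbf 1,\Pi_1A_1\Pi_2\cdots A_{r-1}\Pi_r\mathbf 1\rangle.$$

All factors have norm at most 1. Replacing the $A_i$ by $J$ one at a time changes this value by at most $2r^2/b=1/(4a)$ in total, and yields $\prod_i(1-y_{S_{j,i}})$. Averaging over $j$ gives (5). □

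**The tree.** We build a weighted digraph $H$ whose arcs point against the direction of influence. Take a complete binary tree of depth $d=\lceil\log_2C\rceil$ with root $z$, and one more vertex $s$. Write $\bar v$ for the sibling of a non-root tree vertex $v$, and put $\bar z=s$. Assign a different leaf to each route. Give each gate $x$ two vertices $x^-$ and $x^+$. The arcs are listed in Table 2.

*Table 2. The arcs of $H$.*

| Type | Arc | Weight |
|---|---|---|
| Down | $v\to u$, for $u$ a child of $v$ | $1/3$ |
| Up | $u\to\bar v$, for $u$ a child of $v$ | $1/3$ |
| Gate | $x^-\to x^+$ | $1$ |
| Link | $x_1^+\to x_2^-$, for a link from $x_1$ to $x_2$ | $\delta$ |
| Entry | $v\to x^-$, for $x$ the first gate of the route of leaf $v$ | $\delta^r$ |
| Exit | $x^+\to\bar v$, for $x$ the last gate of the route of leaf $v$ | $1/(2C)$ |

Let $n_0$ be the number of vertices of $H$, and set

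$$\delta^{-1}=16a\,9^d(n_0q^2)^{r+1}.$$

At most $q^2$ links and $C$ exit arcs leave a gate, so the weights leaving any vertex sum to at most 1.

The tree forces the two ends of a simple path to make matching choices. This use of disjointness is in the spirit of the switches of Fortune et al. (1980).

**Lemma 5.** *Every simple path from $z$ to $s$ that uses a gate arc begins with $d$ down arcs to some leaf $v$, followed by the entry arc of $v$. It ends with the exit arc into $\bar v$, followed by $d$ up arcs.*

*Proof of Lemma 5.* We show by induction on $i\le d$ that the path begins with a downward path $v_0,\dots,v_i$ and ends with $\bar v_i,\dots,\bar v_0$. For $i=0$, take $v_0=z$.

Assume the statement for $i$. If $i\ge1$, the path cannot use the up arc out of $v_i$, because it enters $\bar v_{i-1}$ from $\bar v_i$. It cannot use the down arc into $\bar v_i$, because it leaves $v_{i-1}$ for $v_i$. If $i=0$, these two arcs do not exist.

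For $i<d$, it follows that the successor of $v_i$ and the predecessor of $\bar v_i$ are both children of $v_i$. If they were the same child, the path would contain no gate arc. So they are siblings, which completes the step.

For $i=d$, the only remaining arc out of $v_d$ is its entry arc. The only remaining arc into $\bar v_d$ is the exit arc of the same route. □

Each route gives one *regular* simple path, which descends to its leaf, follows the route, and ascends through the siblings. The $C$ regular paths have equal weights, with total

$$\mu=9^{-d}\delta^{2r-1}/2 .$$

Call any other simple path from $z$ to $s$ that uses a gate arc *irregular*. By Lemma 5, a path with exactly one entry arc follows links from the first gate of a route to the last gate of that route. By Lemma 4, an irregular path therefore has either at least two entry arcs, or one entry arc and at least $r$ links.

Run a random walk from $z$ with the arc weights as transition probabilities. It stops with the leftover probability, and also when it reaches $s$ or repeats a vertex. The simple paths from $z$ to $s$ are disjoint outcomes, with probabilities equal to their weights. The walk makes at most $n_0$ steps. Given its history, a step is an entry arc with probability at most $\delta^r$, and a link with probability at most $q^2\delta$. A union bound over the positions of these steps shows that the irregular paths have total weight at most

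$$(n_0\delta^r)^2+n_0\delta^r(n_0q^2\delta)^r\le2(n_0q^2)^{r+1}\delta^{2r}=\frac{\mu}{4a}. \tag{6}$$

**The network.** Paths that use no gate may have large weight. We spread them over many edges, so that the budget cannot affect them noticeably.

Put $L=amQ$, and let $R$ be the least multiple of $6C\delta^{-r}$ that is at least $4aL/\mu$. Replace each non-gate arc $u\to v$ of weight $p$ by $pR$ paths $u\to o\to v$, each with a new midpoint $o$ and with weights $1/R$ and 1. Give every tree vertex and every $x^+$ further arcs of weight $1/R$ to new dead ends, until its out-degree is exactly $R$. Let $n_1$ be the number of vertices at this stage.

Add $W=4a(L+n_1)/\mu$ *followers*, each with a single arc of weight 1 to $z$. Finally, reverse all arcs and make $s$ the seed. The result is an LT network $G$ with weights $1/d_{in}$.

We have $C,n_0\le q^{O(r)}$ and $\delta^{-1}\le q^{O(r^2)}$. Hence the size of $G$ and the time needed to construct it are at most

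$$q^{O(r^3)}\le\nu^{a^{O(1)}}. \tag{7}$$

**Lemma 6.** *Let $Z=W\mu$. If $|D|\le L$ and $X$ is the set of gates whose gate arcs lie in $D$, then*

$$\phi(X)\le\frac{f(D)}{Z}\le\phi(X)+\frac3{4a}.$$

*Proof of Lemma 6.* We keep the orientation of $H$ and apply (2). The simple paths from $z$ to $s$ in the subdivided graph project onto those of $H$, and the paths above a given path have the same total weight as it does.

Every follower loses the regular paths that meet $X$, which have weight $\mu\phi(X)$. This proves the lower bound.

For the upper bound, consider an arc incident to a midpoint $o$. The simple paths from $z$ to $s$ through it have total weight at most $1/R$, because the stopped walk leaves the in-neighbor of $o$ at most once. Arcs into dead ends lie on no such path. By (6), a follower whose own arc is not removed therefore loses at most $\mu\phi(X)+\mu/(4a)+L/R$. There are at most $L+n_1$ other nodes, and each loses at most 1. Thus

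$$f(D)\le W\Big(\mu\phi(X)+\frac\mu{4a}+\frac LR\Big)+L+n_1\le Z\Big(\phi(X)+\frac3{4a}\Big).\qquad\square$$

**The reduction.** Suppose that an algorithm is $(\beta,\varepsilon)$-good, and that $\beta\le a$ and $\varepsilon\ge6/a$ for the network $G$. Run it with $l=kQ$. Its output satisfies $|D|\le akQ\le L$. Put $k'=\lceil|D|/Q\rceil$. Then $k'\le ak$ and $k'/k\le\beta+1/a$.

The gates in $D$ define a vector $y$ as in Lemma 4, with $\sum_Sy_S\le k'$. By (5) and Lemma 6,

$$F(y)\ge f(D)/Z-1/a.$$

Now apply pipage rounding (Ageev & Sviridenko, 2004). The function $F$ is convex along any direction that raises one coordinate and lowers another equally. So, given two fractional coordinates, we can make one of them integral without changing their sum or decreasing $F$. If a single fractional coordinate remains, round it up. This computes at most $k'$ sets that cover a fraction at least $f(D)/Z-1/a$.

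If the formula is satisfiable, removing all gates of the covering sets meets every route. Lemma 6 then gives $\mathrm{OPT}_l\ge Z$. The computed sets therefore cover a fraction at least

$$1-e^{-\beta}+\frac5a\ \ge\ 1-e^{-k'/k}+\frac4a .$$

If the formula is unsatisfiable, Lemma 3 bounds this fraction by $1-e^{-k'/k}+3/a$. Counting the covered elements thus decides satisfiability.

For Part 1, choose a constant $a\ge\max\{2,\beta,6/\varepsilon\}$. By (7), the procedure takes polynomial time.

For Part 2, choose $a=\lceil\log\nu\rceil$. By (7), the procedure takes quasi-polynomial time, and $\log n\le a^{c_1}$ for an absolute constant $c_1$. Put $c=1/(2c_1)$. Then $\beta\le(\log n)^c\le\sqrt a$, and $(\log n)^{-c}\ge a^{-1/2}\ge6/a$ once $a\ge36$. Both conditions on $\beta$ and $\varepsilon$ hold, which proves the theorem. □

## 5. Future Work

All our hard networks contain directed cycles, through the relays in Section 3 and the tree in Section 4. The proofs therefore give no thresholds for acyclic or undirected networks. Theorem 3 also leaves open the exact order of the vanishing improvement over $1-1/e$ that is possible for DER-LT. Finally, we have treated only missing edges, and we make no claim about Yan's continuous formulation.

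## 6. Conclusion

We have located the approximation thresholds of discrete robustness evaluation on directed networks, assuming P ≠ NP. Under DLT, no positive ratio is possible. Under IC, the best ratio lies between $4^{-N}$ and $2^{-N^{1-\varepsilon}}$ for every fixed $\varepsilon>0$, and the problem remains hard when almost all of the influence can be destroyed. Under LT, the greedy constant $1-1/e$ is optimal.

## References

Ageev, A. A. and Sviridenko, M. I. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 8(3), 2004.

Alon, N., Goldreich, O., Håstad, J., and Peralta, R. Simple constructions of almost k-wise independent random variables. *Random Struct. Algorithms*, 3(3), 1992.

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

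Castiglioni, M. et al. Election manipulation on social networks: Seeding, edge removal, edge addition. arXiv:1911.06198, 2019.

Chen, W., Yuan, Y., and Zhang, L. Scalable influence maximization in social networks under the linear threshold model. In *ICDM*, 2010.

Chen, X. Influence minimization made simple. arXiv:2612.45067, 2026.

Feige, U. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

Fortune, S., Hopcroft, J., and Wyllie, J. The directed subgraph homeomorphism problem. *Theor. Comput. Sci.*, 10(2), 1980.

Karp, R. M. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

Kempe, D., Kleinberg, J. M., and Tardos, É. Maximizing the spread of influence through a social network. In *KDD*, 2003.

Khalil, E. B., Dilkina, B., and Song, L. Scalable diffusion-aware optimization of network topology. In *KDD*, 2014.

Kuhlman, C. J., Tuli, G., Swarup, S., Marathe, M. V., and Ravi, S. S. Blocking simple and complex contagion by edge removal. In *ICDM*, 2013.

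Liu, P. and Tao, B. Algorithms and complexity of influence maximization on directed acyclic graphs. arXiv:2606.00585, 2026.

Medya, S., Silva, A., and Singh, A. Influence minimization under budget and matroid constraints: Extended version. arXiv:1901.02156, 2019.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions—I. *Math. Program.*, 14(1), 1978.

Raz, R. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.

Wenger, R. Extremal graphs with no C⁴'s, C⁶'s, or C¹⁰'s. *J. Comb. Theory Ser. B*, 52(1), 1991.

Xavier, E. C. A note on a maximum k-subset intersection problem. *Inf. Process. Lett.*, 112(12), 2012.

Xie, J. et al. Influence minimization via blocking strategies. arXiv:2312.17488, 2023.

Yan, Y. Evaluate the robustness of influence maximization against edge uncertainty. EE447 project, Shanghai Jiao Tong University, n.d.

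Zehmakan, A. N. and Maurya, K. Mitigating misinformation spreading in social networks via edge blocking. arXiv:2308.08860, 2023.
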